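# Model Selection from Pairwise Distances: Dimension-Free Bounds for Metrics of Negative Type and a Characterization of Bounded Label Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

A model fitted to noisy data should be no more complex than the data can support. Buescher and Kumar showed that, for bounded $\mathbb R^q$-valued labels and models, a suitable level of a nested class can be found without measuring its complexity, provided that the distances between models at each level can be estimated simultaneously. Their sample size grows with $q$. We determine when this dependence can be removed.

For metrics of negative type, such as the $\ell_p$ norms with $1\le p\le2$, and for models within a bounded distance of one another, we prove a dimension-free oracle inequality. Its dependence on the accuracy of the distance estimates is optimal among dimension-free bounds. For $p>2$, on the order of $q$ samples can be necessary. Finally, among bounded metric spaces, the Buescher–Kumar theorem, including its uniformity over distributions of equal complexity, holds exactly for those in which large, nearly equilateral sets cannot be split by a point. Throughout, the learner must return a model from the given class.

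## 1 Introduction

Suppose that each observation in an experiment is a long vector, such as a sampled trajectory, and that we wish to describe it as a step function of a control variable. Too few steps will miss real changes, and too many will reproduce the noise. Each step also brings as many free parameters as the vector has coordinates. It is natural to ask whether the amount of data needed must grow as the trajectory is sampled more finely.

Buescher and Kumar [1] studied the choice of a model, or "hypothesis," from nested classes $\mathcal H^1\subseteq\mathcal H^2\subseteq\cdots$. Apart from boundedness, their main theorem assumes nothing about the labels. It asks only that the average distances *between hypotheses* in each $\mathcal H^k$ can be estimated simultaneously. The passage from these distances to the distances between hypotheses and labels is made by covering $\mathbb R^q$ with a grid, at a cost in samples of order $q\ln q$.

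In this paper we make that passage without covering the label space. Like the procedure of [1], ours uses only the order of the classes and evaluates no measure of their complexity. We obtain three results.

First, suppose that the metric has negative type and that the hypotheses are within $B$ of one another. The labels need only have a finite first moment. Let $\mathrm{opt}_k$ be the least error in $\mathcal H^k$, and let $\Delta_k$ be the expected accuracy of its distance estimates on half of the $m$ samples. With probability at least $1-\delta$, our error is at most

$$\inf_k\Big\{\mathrm{opt}_k+C\sqrt{\mathrm{opt}_k\,r_k}+Cr_k\Big\},\qquad r_k=\Delta_k+\frac{B\ln(m/\delta)}m,$$

where $C$ is an absolute constant. If the distance functions have pseudo-dimension $v_k$, then $\Delta_k$ may be replaced by $Bv_k\ln^2m/m$.

Second, we characterize the bounded metric spaces in which the theorem of [1], with its uniformity over distributions of equal complexity, remains true. The only obstruction is a family of arbitrarily large, nearly equilateral sets, each having one half that is closer than the other half to some point, by a fixed margin.

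Third, we show that the square root above cannot be improved in a dimension-free bound. For the $\ell_p$ norms, the dependence on $q$ disappears when $p\le2$ and is at least linear when $p>2$. These lower bounds, like the definition of learning in [1], concern procedures that return a member of the class.

Section 2 sets out the learning problem. Section 3 recalls the theorem of [1] and later work. Section 4 gives the procedure and the results. The longer proofs are in the Appendix.

## 2 Learning

Let $X$ be a set and $(Y,d)$ a metric space that contains both the labels and the values of the hypotheses. A labeled sample $\tilde s(m)=[(x_1,y_1),\dots,(x_m,y_m)]$ is drawn independently from an unknown member $P$ of a family $\mathcal P$ of distributions on $X\times Y$. We write $\mathcal P^*$ for the family of all distributions. For $h:X\to Y$ and a class $\mathcal H$ of such functions, put

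$$\mathrm{err}(P,h)=E_P\,d(h(x),y),\qquad \mathrm{opt}(P,\mathcal H)=\inf_{h\in\mathcal H}\mathrm{err}(P,h).$$

The average of $d(h(x_i),y_i)$ over a labeled sample $\tilde s$ is denoted by $f_{\rm emp}[\tilde s,h]$.

Our classes are *nested*: $\mathcal H=\bigcup_k\mathcal H^k$ with $\emptyset\ne\mathcal H^1\subseteq\mathcal H^2\subseteq\cdots$. A *simplest* member of a subset of $\mathcal H$ is one that lies in $\mathcal H^k$ for the least possible $k$. The distributions of complexity at most $k$ form the set

$$\mathcal P_k=\{P\in\mathcal P:\mathrm{opt}(P,\mathcal H^k)=\mathrm{opt}(P,\mathcal H)\}.$$

**Definition 2.1.** A mapping $g$ from labeled samples into $\mathcal H$ *learns* $(\mathcal P,\mathcal H)$ if, for every $P\in\mathcal P$ and $\epsilon>0$,

$$P^m\big[\mathrm{err}(P,g[\tilde s(m)])-\mathrm{opt}(P,\mathcal H)>\epsilon\big]\to0.$$

It learns *uniformly over* $\mathcal P_k$ if this convergence is uniform in $P\in\mathcal P_k$.

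We adopt the usual conventions that selections are measurable and that suprema of empirical processes can be taken over countable subclasses. All of our counterexamples are countable.

## 3 The Problem of Dimension in Complexity Selection

The true and empirical distances between two hypotheses are

$$\rho_P(h,h')=E_P\,d(h(x),h'(x)),\qquad \rho_n(h,h')=\frac1n\sum_{i=1}^n d(h(x_i),h'(x_i)).$$

We measure their agreement on $\mathcal H^k$ by

$$\Delta_k(P,n)=E\sup_{h,h'\in\mathcal H^k}|\rho_P(h,h')-\rho_n(h,h')|.$$

**Definition 3.1.** The *distances converge* for $(\mathcal P,\mathcal H)$ if $\sup_{P\in\mathcal P}\Delta_k(P,n)\to0$ for every $k$.

For bounded hypotheses, this is equivalent to the simultaneous convergence assumed in [1]. Theorem 4.1 of that paper, together with the strengthening stated immediately after it, reads as follows.

**Theorem 3.1. [Buescher and Kumar]** *Let $Y$ be a bounded subset of $\mathbb R^q$ with a norm. If the distances converge, then the simple empirical cover procedure learns $(\mathcal P,\mathcal H)$, uniformly over each $\mathcal P_k$.*

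That procedure, developed further in [2], covers $\mathcal H$ to accuracy $\tau$ on $n$ points. The number of additional samples that it reserves for choosing from the cover is proportional to $nq\ln(q/\tau)$.

Later work supplied finite-sample bounds. Lugosi and Nobel [3] expressed them through empirical covering numbers. Koltchinskii [4] and Bartlett, Boucheron, and Lugosi [5] used Rademacher averages of the losses. For a single class of 0/1-valued hypotheses, the optimal dependence on the least error is now known, for a learner that may leave the class [6].

To apply bounds such as those of [3]–[5] to vector labels, one must still control the losses in terms of the hypotheses. Maurer's contraction inequality [7] does this with a separate random sign for each coordinate. The inequality of Foster and Rakhlin [8] has a factor $\sqrt q$. Park and Muandet [9] use the entropy of the vector-valued class. These quantities can be large even when the distances are trivial to estimate. For constant functions into the Euclidean unit ball, $\Delta_k=0$, while the covering numbers are exponential in $q$ and Maurer's bound is of order $\sqrt{q/n}$.

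General metric labels are treated by Tsir Cohen and Kontorovich [10], who prove consistency of an unrestricted predictor on separable spaces, and in [11], which concerns the noiseless case. Neither determines when convergence of the distances suffices for learning a given class from noisy data.

## 4 Learning with the Simplest Hypothesis at Each Error Level

We write $C$ for absolute constants, and $a\lesssim b$ for $a\le Cb$. For a class $\mathcal F$ of real functions and $n$ sample points, let

$$R(\mathcal F)=E_\sigma\sup_{f\in\mathcal F}\frac1n\sum_{i=1}^n\sigma_if(x_i,y_i),$$

where the $\sigma_i$ are independent uniform signs. The standard facts (F1)–(F5) used below are stated in Appendix A.1.

**Assumption 4.1.** *For some $0<B<\infty$, we have $d(h(x),h'(x))\le B$ for all $h,h'\in\mathcal H$ and $x\in X$. Also, $\mathrm{err}(P,h)<\infty$ for all $P\in\mathcal P$ and $h\in\mathcal H$.*

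**Procedure 4.1.** Given $\tilde s(m)$ with $m\ge4$:

1. Let $n=\lfloor m/2\rfloor$. Call the first $n$ points $\tilde s'$ and the others $\tilde s''$.
2. Let $f_*=\inf_{h\in\mathcal H}f_{\rm emp}[\tilde s',h]$. For each $j=1,\dots,n$, place in a pool one simplest hypothesis satisfying $f_{\rm emp}[\tilde s',h]\le f_*+jB/n$.
3. Let $g_{\rm sl}[\tilde s]$ minimize $f_{\rm emp}[\tilde s'',\cdot]$ over the pool.

This keeps the two stages of [1], but covers only the range of the empirical error. It is a form of hold-out selection, as studied in [12], and our contribution lies in its analysis.

All empirical errors on $\tilde s'$ lie in $[f_*,f_*+B]$. Hence, for every $h_0\in\mathcal H^k$, the pool contains some $h$ with

$$h\in\mathcal H^k\quad\text{and}\quad f_{\rm emp}[\tilde s',h]\le f_{\rm emp}[\tilde s',h_0]+B/n.\tag{4.1}$$

### 4.1 The case of metrics of negative type

**Definition 4.1.** A symmetric function $\kappa\ge0$ with $\kappa(z,z)=0$ has *negative type* if $\sum_{i,j}c_ic_j\kappa(z_i,z_j)\le0$ for every finite list of points and all real $c_i$ with $\sum_ic_i=0$.

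Examples include the $\ell_p$ and $L_p$ metrics for $1\le p\le2$, the Hamming metric, and the 0/1 metric on any set. In particular, the $\ell_1$ norm used for the construction in [1] has negative type.

The *pseudo-dimension* of a class of real functions $f$ is the VC dimension of the sets $\{(x,t):f(x)\ge t\}$. Let $v_k\in[1,\infty]$ bound the pseudo-dimension of $\{d(h(\cdot),h'(\cdot)):h\in\mathcal H^k\}$ for every fixed $h'\in\mathcal H^k$.

**Theorem 4.1.** *Let $d$ have negative type, and let Assumption 4.1 hold. For $P\in\mathcal P$, $m\ge4$, and $0<\delta<1$, put*

$$r_k=\min\Big\{\Delta_k(P,\lfloor m/2\rfloor),\ \frac{Bv_k\ln^2m}{m}\Big\}+\frac{B\ln(m/\delta)}m.$$

*Then, with probability at least $1-\delta$,*

$$\mathrm{err}(P,g_{\rm sl}[\tilde s(m)])\le\inf_k\Big\{\mathrm{opt}(P,\mathcal H^k)+C\sqrt{\mathrm{opt}(P,\mathcal H^k)\,r_k}+Cr_k\Big\}.$$

**Proof:** See Appendix A.3.

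Neither $\Delta_k$, $v_k$, nor $\delta$ is supplied to the procedure. The bound has no term for the dimension of $Y$ or for the index $k$.

For example, let $\mathcal H^k$ consist of the step functions on $\mathbb R$ with at most $k$ pieces and with values in a set of diameter $B$. A distance function then has at most $2k-2$ jumps. In a shattered set, one can force a jump within each of the disjoint consecutive pairs of points, so $v_k=4k$ is admissible. The rate is therefore $\sqrt{k/m}$ up to logarithms, however many coordinates the labels have.

We now give the main step of the proof. Fix $h_0\in\mathcal H^k$, and define

$$\psi_h(x)=d(h(x),h_0(x)),\qquad \Gamma_h(x,y)=\tfrac12\big[\psi_h(x)+d(h_0(x),y)-d(h(x),y)\big].$$

By the definition and the triangle inequality,

$$d(h(x),y)-d(h_0(x),y)=\psi_h-2\Gamma_h,\qquad 0\le\Gamma_h\le\min\{B,d(h_0(x),y)\}.\tag{4.2}$$

The function $\psi_h$ is a distance between hypotheses. The labels enter only through $\Gamma=\{\Gamma_h:h\in\mathcal H^k\}$.

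**Lemma 4.1.** *Under the assumptions of Theorem 4.1, let $L=\mathrm{err}(P,h_0)$ and $n\ge2$. Then*

$$E\,R(\Gamma)\le\sqrt{L\big(\Delta_k(P,n)+B/n\big)}\tag{4.3}$$

*and*

$$E\,R(\Gamma)\lesssim\sqrt{LBv_k\ln^2n/n}.\tag{4.4}$$

**Proof of (4.3):** By (F1), there is a map $\phi$ into a Hilbert space with $\|\phi(z)-\phi(z')\|^2=d(z,z')$. Fix the sample, and write

$$\phi_i(h)=\phi(h(x_i))-\phi(h_0(x_i)),\qquad w_i=\phi(y_i)-\phi(h_0(x_i)),$$

$$d_i(h,h')=d(h(x_i),h'(x_i)),\qquad W=\sum_i\|w_i\|^2.$$

Then $\Gamma_h(x_i,y_i)=\langle\phi_i(h),w_i\rangle$, and the mean of $W$ over samples is $nL$.

Take any assignment $\sigma\mapsto h_\sigma\in\mathcal H^k$, and let $u_i=E_\sigma[\sigma_i\phi_i(h_\sigma)]$. By the Cauchy–Schwarz inequality,

$$E_\sigma\sum_i\sigma_i\Gamma_{h_\sigma}(x_i,y_i)=\sum_i\langle u_i,w_i\rangle\le\Big(W\sum_i\|u_i\|^2\Big)^{1/2}.\tag{4.5}$$

Let $\sigma'$ be an independent copy of $\sigma$. Expand $d_i$ as a squared norm. Since the signs have mean zero,

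$$2\|u_i\|^2=-E\big[\sigma_i\sigma_i'\,d_i(h_\sigma,h_{\sigma'})\big].\tag{4.6}$$

This is the identity that underlies energy distance and distance covariance; see [14]. Its right side does not involve the labels.

Sum (4.6) over $i$, writing $d_i=(d_i-\rho_P)+\rho_P$. The variables $-\sigma_i\sigma_i'$ are independent uniform signs, so the first part contributes at most $n\bar R$, where

$$\bar R=E_\sigma\sup_{h,h'\in\mathcal H^k}\frac1n\sum_i\sigma_i\big[d_i(h,h')-\rho_P(h,h')\big].$$

The function $\rho_P$ is an average of functions of negative type, so it too has negative type. Choose an embedding $\Psi$ for it as in (F1), with $\Psi(h_0)=0$. By the identity in (4.6) and Bessel's inequality, the second part contributes

$$2\sum_i\|E_\sigma[\sigma_i\Psi(h_\sigma)]\|^2\le2E_\sigma\|\Psi(h_\sigma)\|^2\le2B.$$

Thus $\sum_i\|u_i\|^2\le n\bar R/2+B$. Taking the supremum over assignments in (4.5) gives

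$$R(\Gamma)\le\sqrt{(W/n)(\bar R/2+B/n)}.$$

By (F2), $E\bar R\le2\Delta_k(P,n)$. A second use of the Cauchy–Schwarz inequality proves (4.3). $\square$

Inequality (4.4) is proved in Appendix A.2. There we reconstruct $\Gamma_h$ from the distances between $h$ and randomly drawn hypotheses. Random landmarks of this kind appear in [15], and the reconstruction uses the Widrow–Hoff update, analyzed as in [16].

### 4.2 The general case

Distances between hypotheses can fail to be informative. If each hypothesis takes its values in its own part of an equilateral set, then all of these distances are constant. A label may nevertheless distinguish the values. The next definition isolates this possibility.

**Definition 4.2.** An $(N,\gamma,\eta)$-*split* consists of a list $a_1,\dots,a_N,b_1,\dots,b_N$ in $Y$ and a point $y\in Y$ such that:

1. the distances between different entries of the list all lie in one interval of length $\gamma$;
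2. $d(b_j,y)\ge d(a_i,y)+\eta$ for all $i$ and $j$.

The space $Y$ is *splittable* if, for some $\eta>0$, it contains such a split for every $N$ and every $\gamma>0$.

**Lemma 4.2.** *Let $Y$ be bounded and not splittable. For every $\epsilon>0$, there is a finite $C_\epsilon$, depending only on $\epsilon$ and $Y$, such that every class $\mathcal G$ of $Y$-valued functions satisfies, on every labeled sample,*

$$R\big(\{d(h(x),y):h\in\mathcal G\}\big)\le\epsilon+C_\epsilon\,R\big(\{d(h(x),h'(x)):h,h'\in\mathcal G\}\big).$$

**Proof:** See Appendix A.4. The use of Ramsey's theorem there resembles the extraction of indiscernible sequences in model theory [17].

**Theorem 4.2.** *For a bounded metric space $Y$, the following are equivalent.*

*(a) $Y$ is not splittable.*

*(b) For every $X$, $\mathcal P$, and nested $\mathcal H$ for which the distances converge, $g_{\rm sl}$ learns $(\mathcal P,\mathcal H)$, uniformly over each $\mathcal P_k$. Its error also converges almost surely for each $P\in\mathcal P$.*

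*(c) For every $X$, $\mathcal P$, and nested $\mathcal H$ for which the distances converge, some mapping learns $(\mathcal P,\mathcal H)$, uniformly over each $\mathcal P_k$.*

**Proof:** See Appendix A.5.

A totally bounded space is not splittable. Indeed, in a split we have $d(a_1,b_1)\ge\eta$, so all entries are at least $\eta/2$ apart when $\gamma\le\eta/2$. Theorem 4.2 therefore yields the conclusion of Theorem 3.1 for every norm on $\mathbb R^q$. By Theorem 4.1, bounded spaces of negative type satisfy (c), so they are not splittable either.

The uniformity in (c) is essential to the equivalence, as the following observation shows.

**Proposition 4.1.** *If $Y$ is bounded and separable and the distances converge, then some mapping learns $(\mathcal P,\mathcal H)$.*

**Proof:** For each $j$ and $k$, use $x_1,\dots,x_j$ to choose a $\rho_j$-dense sequence in $\mathcal H^k$. In Procedure 4.1, replace the pool by the first $n$ terms of each sequence with $j,k\le n$.

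Fix $P$, $\epsilon>0$, and $h_0\in\mathcal H^k$. Take $j$ with $\Delta_k(P,j)\le\epsilon^2$. With probability at least $1-\epsilon$, some term of the $(j,k)$ sequence is within $2\epsilon$ of $h_0$ in $\rho_P$, and thus has error at most $\mathrm{err}(P,h_0)+2\epsilon$. Its position does not depend on $m$, so it eventually belongs to the pool. The pool has at most $n^3$ members, and Hoeffding's inequality shows that the extra error incurred in Step 3 tends to zero in probability. $\square$

### 4.3 Lower bounds

The lower bounds come from one construction. Giving each hypothesis its own values is a device familiar from multiclass learning [18].

**Definition 4.3.** An $(m,\gamma,\eta)$-*trap* consists of points $y$ and $a_u,b_u$, for $u\in\{0,1\}^{2m}$, and a number $t$. The distances between points with different subscripts must lie in one interval of length $\gamma$, and, for every $u$,

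$$t\le d(a_u,y)\le t+\eta/8,\qquad d(b_u,y)\ge t+\eta.$$

**Lemma 4.3.** *Given an $(m,\gamma,\eta)$-trap, there is a finite class $\mathcal H=\mathcal H^1$, with values in the trap, such that $\Delta_1(P,n)\le\gamma$ for all $P$ and $n$. For every mapping $g$ into $\mathcal H$, there is a $P$ with constant label $y$ for which*

$$E\,\mathrm{err}(P,g[\tilde s(m)])-\mathrm{opt}(P,\mathcal H)\ge\eta/8.$$

**Proof:** Let $X=\{1,\dots,2m\}\times\{0,1\}$. Set $h_u(j,s)=a_u$ if $s=u_j$, and $h_u(j,s)=b_u$ otherwise. For $u\ne u'$, the function $d(h_u,h_{u'})$ takes values in an interval of length $\gamma$. This proves the first assertion.

Let $P_u$ draw $x$ uniformly from $\{(j,u_j):j\le2m\}$ and attach the label $y$. Then $\mathrm{opt}(P_u,\mathcal H)\le t+\eta/8$, whereas

$$\mathrm{err}(P_u,h_{u'})\ge t+\eta\,\frac{|\{j:u_j\ne u'_j\}|}{2m}.\tag{4.7}$$

Choose $u$ uniformly. Given the sample, at least $m$ of its bits remain uniform, so the expected fraction in (4.7) is at least $1/4$ for the hypothesis chosen by $g$. The expected excess error is thus at least $\eta/8$ on average over $u$, and hence for some $u$. $\square$

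**Theorem 4.3.** *Let $0<\gamma\le L$ and $m\ge1$. For all sufficiently large $q$ and every norm on $\mathbb R^q$, there is a finite class $\mathcal H=\mathcal H^1$ with $B=L$ and $\Delta_1(P,n)\le\gamma$ for all $P$ and $n$, having the following property. Every mapping into $\mathcal H$ that uses $m$ samples has expected excess error at least $\sqrt{L\gamma}/48$ for some $P$ with $\mathrm{opt}(P,\mathcal H)\le L$.*

**Proof:** See Appendix A.6.

Since $m$ is arbitrary, this matches the term $\sqrt{\mathrm{opt}\cdot\Delta_k}$ in Theorem 4.1 up to a constant. The term linear in $\Delta_k$ is needed as well. For all $\{0,\gamma\}$-valued functions on $2m$ points and noiseless labels, the same argument with unseen bits gives error at least $\gamma/4$.

For losses that are combined coordinate by coordinate, negative type is exactly the dividing line.

**Theorem 4.4.** *Let $(Y_0,d_0)$ be a bounded metric space, let $1\le p<\infty$, and give $Y_0^q$ the metric*

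$$d(z,z')=\Big(\frac1q\sum_{l=1}^qd_0(z_l,z'_l)^p\Big)^{1/p}.$$

*(a) If $d_0^p$ has negative type, then so does $d$, and Theorem 4.1 applies for every $q$.*

*(b) Otherwise, there is $\eta>0$ such that, for every $\gamma>0$, there is $c>0$ for which $Y_0^q$ contains an $(m,\gamma,\eta)$-trap whenever $1\le m\le cq$. Thus more than $cq$ samples can be needed for expected excess error below $\eta/8$, even when $\Delta_1\le\gamma$.*

**Proof:** See Appendix A.7.

For $Y_0=[-1,1]$, case (a) holds exactly when $p\le2$. For the maximum norm, the points $a_u=(2u-\mathbf 1,0)$, $b_u=(2u-\mathbf 1,2)$, and $y=0$ form an $(m,0,1)$-trap in dimension $2m+1$. The factor $q$ in the sample size of [1] therefore cannot be removed for any $\ell_p$ norm with $2<p\le\infty$.

## 5 Concluding Remarks

For bounded label spaces, we have identified exactly when convergence of the distances between hypotheses guarantees learning that is uniform over distributions of equal complexity. For metrics of negative type, the guarantee comes with a dimension-free rate.

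For 0/1 or scalar labels, sharper bounds than Theorem 4.1 are available, and we do not improve on them. We do not know whether the factor $\ln^2m$ in the pseudo-dimension bound is necessary. The constant in Lemma 4.2 involves a Ramsey number, and we have not tried to optimize it.

## Appendix

We write $E_n$ for the average over the first $n$ sample points.

### A.1 Standard facts

Besides the inequalities of Hoeffding, Bernstein, and McDiarmid, and Sauer's lemma, we use the following.

**(F1)** [13] A function $\kappa$ as in Definition 4.1 has negative type if and only if $\kappa(z,z')=\|\phi(z)-\phi(z')\|^2$ for a map $\phi$ into a Hilbert space. In that case, $\kappa^a$ has negative type for $0<a\le1$.

**(F2)** [19, Section 2.3] For either sign, $E\sup_{f\in\mathcal F}\pm(E_Pf-E_nf)\le2E\,R(\mathcal F)$. The same symmetrization holds for independent summands that are not identically distributed. Conversely,

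$$E\,R(\{f-E_Pf:f\in\mathcal F\})\le2E\sup_{f\in\mathcal F}|E_Pf-E_nf|.$$

**(F3)** [20] Suppose that $0\le f\le B$ and $E_Pf^2\le V$ for all $f\in\mathcal F$. For either sign, let $Z=\sup_f\pm(E_Pf-E_nf)$. With probability at least $1-e^{-t}$,

$$Z\le2EZ+\sqrt{2Vt/n}+4Bt/(3n).$$

**(F4)** [21, Theorem 5.1] For a class of sets of VC dimension at most $v$, with probability at least $1-\delta$, every set $A$ in the class satisfies

$$P(A)-E_n1_A\le2\sqrt{P(A)\,\frac{v\ln(2n+1)+\ln(4/\delta)}n}.$$

**(F5)** [7] If the maps $\Phi_i$ are $\Lambda$-Lipschitz for the Euclidean norm and $\mathcal F$ is a class of vector-valued functions, then, for independent uniform signs $\xi_i$ and $\xi_{il}$,

$$E\sup_{f\in\mathcal F}\sum_i\xi_i\Phi_i(f(x_i))\le\sqrt2\,\Lambda\,E\sup_{f\in\mathcal F}\sum_{i,l}\xi_{il}f_l(x_i).$$

### A.2 Proof of (4.4) in Lemma 4.1

Assume that $v=v_k$ is finite. Fix the sample and an assignment $\sigma\mapsto h_\sigma$, and keep the notation of Section 4.1. Write $h=h_\sigma$, and let $A\in\mathbb R^n$ have coordinates $\langle\phi_i(h),w_i\rangle$. It suffices to prove

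$$E\langle\sigma,A\rangle\lesssim\sqrt{BWv}\,\ln n.\tag{A.1}$$

Let $h_1,h_2,\dots$ be independent copies of $h$, independent of $\sigma$. Starting from $w_{i,0}=w_i$, define

$$c_{i,j}=\langle w_{i,j-1},\phi_i(h_j)\rangle,\qquad w_{i,j}=w_{i,j-1}-\frac{c_{i,j}}B\phi_i(h_j).$$

Since $\|\phi_i(h_j)\|^2\le B$, we have $\|w_{i,j}\|^2\le\|w_{i,j-1}\|^2-c_{i,j}^2/B$. Hence

$$\sum_{j\ge1}c_{i,j}^2\le B\|w_i\|^2.\tag{A.2}$$

For each $N\ge0$,

$$A_i=\frac1{2B}\sum_{j=1}^Nc_{i,j}\big[d_i(h,h_0)+d_i(h_j,h_0)-d_i(h,h_j)\big]+\langle\phi_i(h),w_{i,N}\rangle.\tag{A.3}$$

The last term has the same distribution as $c_{i,N+1}$. If $e_N^2=E\sum_i\langle\phi_i(h),w_{i,N}\rangle^2$, then (A.2) gives $\sum_{N\ge0}e_N^2\le BW$.

Define $A^{(N)}$ by deleting the last term of (A.3) and rounding each $d_i(h,h_j)$, $0\le j\le N$, down to a multiple of $B/n$. Each bracket changes by at most $B/n$. By (A.2), rounding changes coordinate $i$ by at most $\sqrt{NB}\,\|w_i\|/(2n)$. Therefore, for $N\le4n$,

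$$\big(E\|A-A^{(N)}\|^2\big)^{1/2}\le e_N+\sqrt{BW/n}.$$

Let $J=\lceil\log_2n\rceil$. For $s=0,\dots,J$, choose $N_s$ to minimize $e_N$ over the $2^s$ integers $2^s-1\le N\le2^{s+1}-2$. Then $N_0=0$, $A^{(0)}=0$, and $N_J<4n$. With $\beta_s^2=E\|A-A^{(N_s)}\|^2$, we obtain

$$\sum_{s=0}^J2^s\beta_s^2\le2BW+2\cdot2^{J+1}BW/n\le10BW.\tag{A.4}$$

Now condition on $h_1,h_2,\dots$. For a fixed $j$, the rounded vector $(d_i(h,h_j))_{i\le n}$ is determined by $n^2$ threshold comparisons. By Sauer's lemma, it takes at most $(n^2+1)^v$ values. Thus the increment $V_s=A^{(N_s)}-A^{(N_{s-1})}$ takes at most $M_s=(n^2+1)^{v2^{s+1}}$ values.

Every unit vector $z$ satisfies $E\exp(\langle\sigma,z\rangle^2/4)\le\sqrt2$. By Jensen's inequality, the maximum of $\langle\sigma,z\rangle^2$ over $M_s$ fixed unit vectors has mean at most $4\ln(\sqrt2M_s)$. Apply this to the directions of the nonzero values of $V_s$. The Cauchy–Schwarz inequality gives

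$$E\langle\sigma,V_s\rangle\lesssim\sqrt{v2^s\ln n}\,(\beta_s+\beta_{s-1}).$$

Also, $E\langle\sigma,A-A^{(N_J)}\rangle\le\sqrt n\,\beta_J\le2^{J/2}\beta_J$. Summing and using (A.4),

$$E\langle\sigma,A\rangle\lesssim\sqrt{v\ln n}\sum_{s=0}^J2^{s/2}\beta_s\le\sqrt{10BWv(J+1)\ln n}.$$

This proves (A.1). Take the supremum over assignments, divide by $n$, and use $E\sqrt W\le\sqrt{nL}$. $\square$

### A.3 Proof of Theorem 4.1

Fix $k$ and $h_0\in\mathcal H^k$, and put $L=\mathrm{err}(P,h_0)$ and $r=r_k$. Since $m\ge4$, both $B/n$ and $B\ln(12n/\delta)/n$ are at most $Cr$.

*The terms involving labels.* By (4.2), $E_P\Gamma_h^2\le BL$. Lemma 4.1, (F2), and (F3) show that, with probability at least $1-\delta/3$,

$$Z:=\sup_{h\in\mathcal H^k}(E_n\Gamma_h-E_P\Gamma_h)\lesssim\sqrt{Lr}+r.\tag{A.5}$$

*The distances.* We claim that, with probability at least $1-\delta/3$,

$$E_P\psi_h-E_n\psi_h\lesssim\sqrt{rE_P\psi_h}+r\quad\text{for all }h\in\mathcal H^k.\tag{A.6}$$

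Suppose first that the minimum defining $r$ is $\Delta_k(P,n)$. For $j=1,\dots,n$, apply (F3) to $\{\psi_h:E_P\psi_h\le jB/n\}$ with $t=\ln(3n/\delta)$. The expected supremum is at most $\Delta_k(P,n)$, and the second moments are at most $jB^2/n$. Each $\psi_h$ belongs to one of these classes with $jB/n\le E_P\psi_h+B/n$. This gives (A.6).

In the other case, apply (F4), with failure probability $\delta/(3n)$, to the sets $\{\psi_h\ge jB/n\}$ for each $j$. The function

$$\tilde\psi_h=\frac Bn\sum_{j=1}^n1\{\psi_h\ge jB/n\}$$

satisfies $\tilde\psi_h\le\psi_h\le\tilde\psi_h+B/n$. Summing over $j$ and using the Cauchy–Schwarz inequality gives

$$E_P\psi_h-E_n\psi_h\le\frac Bn+2\sqrt{E_P\psi_h\cdot\frac{B[v_k\ln(2n+1)+\ln(12n/\delta)]}n},$$

which again implies (A.6).

*A good member of the pool.* Let $h$ satisfy (4.1), and suppose that (A.5) and (A.6) hold. By (4.2),

$$E_n\psi_h\le2E_n\Gamma_h+B/n\le2L+2Z+B/n\lesssim L+r.$$

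Solving (A.6) gives $E_P\psi_h\lesssim L+r$. Consequently,

$$\begin{aligned}\mathrm{err}(P,h)-L&=(E_P\psi_h-E_n\psi_h)+E_n(\psi_h-2\Gamma_h)+2(E_n\Gamma_h-E_P\Gamma_h)\\&\lesssim\sqrt{Lr}+r.\end{aligned}\tag{A.7}$$

*The final choice.* Condition on $\tilde s'$. For each $h'$ in the pool, $d(h'(x),y)-d(h(x),y)$ has absolute value at most $B$. Its second moment is at most

$$B\rho_P(h,h')\le B[\mathrm{err}(P,h)+\mathrm{err}(P,h')].$$

Apply Bernstein's inequality on $\tilde s''$ to these at most $n$ variables. The one corresponding to $g_{\rm sl}$ has a nonpositive sample mean. Hence, with probability at least $1-\delta/3$, the positive part $z$ of $\mathrm{err}(P,g_{\rm sl})-\mathrm{err}(P,h)$ satisfies

$$z\lesssim\sqrt{r\,[2\,\mathrm{err}(P,h)+z]}+r.$$

It follows that $z\lesssim\sqrt{r\,\mathrm{err}(P,h)}+r$. Together with (A.7), this gives

$$\mathrm{err}(P,g_{\rm sl})\le L+C\sqrt{Lr}+Cr$$

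with probability at least $1-\delta$.

The right side is not random, and $g_{\rm sl}$ depends on neither $k$ nor $h_0$. Take a sequence of pairs $(k,h_0)$ along which the right side decreases to its infimum. Continuity of probability completes the proof. $\square$

### A.4 Proof of Lemma 4.2

Let $B>0$ bound the diameter of $Y$, and set $\eta=\epsilon/4$. There are $N_0$ and $\gamma>0$ for which no $(N_0,\gamma,\eta)$-split exists. Choose $K\ge2N_0$ with

$$B/\sqrt K+2N_0B/K\le\epsilon/2.$$

Partition $[0,B]$ into finitely many intervals of length at most $\gamma/3$, which we regard as colors. By Ramsey's theorem, there is $T$ such that every coloring of the pairs from a $T$-element set has a monochromatic $K$-element subset. Fix $N\ge\max\{T,4BT/\epsilon\}$.

For $z\in Y^N$, let $D(z)\in[0,B]^{\binom N2}$ list its pairwise distances. Put $\Lambda=3B/\gamma$. For $\tau\in\{-1,1\}^N$, define

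$$\Phi(\tau,D)=\sup_{z\in Y^N,\ y\in Y}\Big\{\frac1N\sum_{j=1}^N\tau_j\,d(z_j,y)-\Lambda\|D(z)-D\|_\infty\Big\}.$$

This is $\Lambda$-Lipschitz in $D$ for the maximum norm, and hence for the Euclidean norm. We claim that, for uniform $\tau$ and every fixed $D\in[0,B]^{\binom N2}$,

$$E_\tau\Phi(\tau,D)\le\epsilon.\tag{A.8}$$

Color the pairs of indices according to $D$. Repeatedly remove monochromatic blocks $I$ of size $K$ until fewer than $T$ indices remain. These blocks depend only on $D$.

If $\|D(z)-D\|_\infty>\gamma/3$, the expression in braces is nonpositive. Otherwise, the distances among the $z_j$ in each block lie in an interval of length $\gamma$. For any $y$, order the numbers $d(z_j,y)$ in a block as $t_1\le\dots\le t_K$. Since there is no split, $t_{K-N_0+1}-t_{N_0}<\eta$. All but at most $2N_0$ of these numbers are therefore within $\eta$ of $t_{N_0}$, and

$$\sum_{j\in I}\tau_j\,d(z_j,y)\le B\Big|\sum_{j\in I}\tau_j\Big|+\eta K+2N_0B.$$

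Adding over the blocks and the remaining indices yields

$$\Phi(\tau,D)\le\frac BN\sum_I\Big|\sum_{j\in I}\tau_j\Big|+\eta+\frac{2N_0B}K+\frac{BT}N.$$

The first term has mean at most $B/\sqrt K$, so (A.8) follows.

Now fix a labeled sample, and take independent uniform $\tau^1,\dots,\tau^n\in\{-1,1\}^N$. For $\mathbf h=(h_1,\dots,h_N)\in\mathcal G^N$, write $D_i(\mathbf h)=D(h_1(x_i),\dots,h_N(x_i))$. Let $R_{\rm loss}$ and $R_{\rm dist}$ denote the two Rademacher averages in the lemma. Since the $h_j$ can be optimized separately,

$$\begin{aligned}nR_{\rm loss}&=E\sup_{\mathbf h}\sum_i\frac1N\sum_j\tau^i_j\,d(h_j(x_i),y_i)\\&\le E\sup_{\mathbf h}\sum_i\Phi(\tau^i,D_i(\mathbf h))\\&\le n\epsilon+2E\sup_{\mathbf h}\sum_i\xi_i\,\Phi(\tau^i,D_i(\mathbf h)).\end{aligned}$$

The last step centers each summand, uses (A.8), and symmetrizes with fresh signs $\xi_i$.

Condition on the $\tau^i$ and apply (F5). Bounding each of the $\binom N2$ coordinates separately gives

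$$R_{\rm loss}\le\epsilon+2\sqrt2\,\Lambda\binom N2R_{\rm dist}.\qquad\square$$

### A.5 Proof of Theorem 4.2

Let $B>0$ bound the diameter of $Y$.

*(a) implies (b).* By (F2), the expected Rademacher average of the distance functions of $\mathcal H^k$ is at most $2\Delta_k(P,n)+B/\sqrt n$. Lemma 4.2 and (F2) then give

$$E\sup_{h\in\mathcal H^k}\big(\mathrm{err}(P,h)-f_{\rm emp}[\tilde s',h]\big)\le2\epsilon+2C_\epsilon\big(2\Delta_k(P,n)+B/\sqrt n\big).$$

Choose $h_0\in\mathcal H^k$ with error at most $\mathrm{opt}(P,\mathcal H^k)+\epsilon$. Apply McDiarmid's inequality to the supremum above, Hoeffding's inequality to $h_0$ on $\tilde s'$, and Hoeffding's inequality to the pool on $\tilde s''$. By (4.1), with probability at least $1-m^{-2}$,

$$\mathrm{err}(P,g_{\rm sl})\le\mathrm{opt}(P,\mathcal H^k)+3\epsilon+2C_\epsilon\Big(2\Delta_k(P,n)+\frac B{\sqrt n}\Big)+CB\sqrt{\frac{\ln m}m}.$$

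For fixed $k$ and $\epsilon$, the last two terms tend to zero uniformly in $P$. This proves uniformity over $\mathcal P_k$.

For any $P\in\mathcal P$, the Borel–Cantelli lemma shows that the upper limit of the error is almost surely at most $\mathrm{opt}(P,\mathcal H^k)+3\epsilon$. Letting $k\to\infty$ and $\epsilon\to0$ along a sequence proves (b).

*(b) implies (c).* This is immediate.

*(c) implies (a).* Suppose that $Y$ is splittable with margin $\eta$. For each $l\ge1$, take an $(N,1/l,\eta)$-split with $N>4^l\lceil8B/\eta\rceil$. By the pigeonhole principle, some $4^l$ of its points $a_i$ have distances to $y$ within $\eta/8$ of one another. Together with $4^l$ of the points $b_j$, they form an $(l,1/l,\eta)$-trap. Keep one further point of the second kind, and call it $b_*^l$.

Let $X_l$ and $\mathcal G_l$ be the domain and class that Lemma 4.3 constructs from this trap. Let $X$ be the disjoint union of the $X_l$. Extend every member of $\mathcal G_l$ to $X$ by giving it the value $b_*^j$ on $X_j$, for $j\ne l$. Put $\mathcal H^k=\mathcal H=\bigcup_l\mathcal G_l$ for all $k$, and take $\mathcal P=\mathcal P^*$. Then $\mathcal P_1=\mathcal P^*$.

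We check that the distances converge. The distance between two distinct hypotheses vanishes outside at most two blocks. On each such block $X_l$, it lies in $[c_l,c_l+1/l]$, where $c_l\in[0,B]$ is the least distance between entries of the $l$th split.

Fix $l_0$. The blocks with $l\le l_0$ contribute only finitely many bounded functions, whose expected deviations tend to zero uniformly in $P$. For the other blocks, use

$$E\sup_l|P(X_l)-E_n1_{X_l}|\le\Big(\sum_lP(X_l)/n\Big)^{1/2}=n^{-1/2}.$$

It follows that $\limsup_n\sup_P\Delta_1(P,n)\le2/l_0$. Since $l_0$ is arbitrary, the distances converge.

For sample size $m$, consider the distributions $P_u$ on $X_m$ from Lemma 4.3. Every hypothesis outside $\mathcal G_m$ has error at least $t+\eta$, so the lower bound in that lemma holds for mappings into all of $\mathcal H$. The excess error lies in $[0,B]$ and has mean at least $\eta/8$ for some $u$. It therefore exceeds $\eta/16$ with probability at least $\eta/(16B)$. This holds for every $m$, so (c) fails. $\square$

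### A.6 Proof of Theorem 4.3

Take orthonormal vectors $e_*$ and $e_u$, for $u\in\{0,1\}^{2m}$. With $\theta=\sqrt{\gamma/L}\le1$, put

$$a_u=\tfrac L2(e_u+\theta e_*),\qquad b_u=\tfrac L2e_u,\qquad y=\tfrac L2e_*.$$

All distances are less than $L$. Distances between points with different subscripts equal $\frac L2\sqrt2$ or $\frac L2\sqrt{2+\theta^2}$, and these differ by less than $\gamma$. The distances to $y$ do not depend on $u$, and

$$\|b_u-y\|-\|a_u-y\|=\frac L2\Big(\sqrt2-\sqrt{1+(1-\theta)^2}\Big)\ge\frac{L\theta}{4\sqrt2}>\frac{\sqrt{L\gamma}}6.$$

Under any sufficiently small distortion, these points form an $(m,\gamma,\sqrt{L\gamma}/6)$-trap of diameter at most $L$.

Dvoretzky's theorem [22] states that a Euclidean space of fixed dimension embeds, with any prescribed distortion greater than one, into every normed space of sufficiently large dimension. Lemma 4.3 completes the proof. $\square$

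### A.7 Proof of Theorem 4.4

Write $\kappa=d_0^p$. In case (a), $d^p$ is an average of functions of negative type, so $d$ has negative type by (F1).

In case (b), normalize the positive and negative parts of a coefficient vector that violates Definition 4.1. This gives finitely supported distributions $\mu$ and $\nu$ with

$$\alpha:=\tfrac12\kappa(\mu,\mu)+\tfrac12\kappa(\nu,\nu)-\kappa(\mu,\nu)>0,$$

where $\kappa(\mu,\nu)$ denotes the mean of $\kappa$ under independent draws. For $Y_0=[-1,1]$ and $p>2$, one may take $\mu$ concentrated at $0$ and $\nu$ uniform on $\{-1,1\}$, which gives $\alpha=2^{p-2}-1$.

Choose distinct $s,s'\in Y_0$ and $\theta\in(0,1)$ with $\theta\kappa(s,s')=(1-\theta)\alpha$. Divide the coordinates into two blocks of size $\lfloor(1-\theta)q/2\rfloor$ and a third block containing the rest. Draw all coordinates of all points independently, as follows:

- For $a_u$, use $\mu$ on the first block, $\nu$ on the second, and the constant $s$ on the third.
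- For $b_u$, use $\nu$ on the first block, $\mu$ on the second, and the constant $s'$ on the third.

Let $y=(s,\dots,s)$. In what follows, the constants in $O(\cdot)$ depend only on $d_0$ and $p$.

Consider two points with different subscripts. Up to $O(1/q)$, the mean of $d^p$ is

$$\frac{1-\theta}2\big[\kappa(\mu,\mu)+\kappa(\nu,\nu)\big]$$

if they are of the same kind, and $(1-\theta)\kappa(\mu,\nu)+\theta\kappa(s,s')$ otherwise. These two numbers are equal by the choice of $\theta$.

Up to $O(1/q)$, the means of $d(a_u,y)^p$ and $d(b_u,y)^p$ are respectively

$$T=\frac{1-\theta}2\big[\kappa(\mu,s)+\kappa(\nu,s)\big]\qquad\text{and}\qquad T+\theta\kappa(s,s').$$

There are fewer than $9\cdot16^m$ distances to consider. By Hoeffding's inequality and a union bound, some realization has all of their $p$th powers within $O(\sqrt{m/q})$ of the stated values. Put

$$\eta=\tfrac12\Big[\big(T+\theta\kappa(s,s')\big)^{1/p}-T^{1/p}\Big]>0.$$

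The $p$th root is uniformly continuous. Hence, when $m/q$ is below a constant depending only on $\gamma$, $d_0$, and $p$, this realization is an $(m,\gamma,\eta)$-trap with $t=\min_ud(a_u,y)$. The last assertion of the theorem follows from Lemma 4.3. $\square$

## References

[1] K. L. Buescher and P. R. Kumar, "Selecting model complexity in learning problems," in *Proceedings of the 32nd IEEE Conference on Decision and Control*, 1993.

[2] K. L. Buescher and P. R. Kumar, "Learning by canonical smooth estimation, Part II: Learning and choice of model complexity," *IEEE Transactions on Automatic Control*, vol. 41, 1996.

[3] G. Lugosi and A. B. Nobel, "Adaptive model selection using empirical complexities," *The Annals of Statistics*, vol. 27, pp. 1830–1864, 1999.

[4] V. Koltchinskii, "Rademacher penalties and structural risk minimization," *IEEE Transactions on Information Theory*, vol. 47, 2001.

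[5] P. L. Bartlett, S. Boucheron, and G. Lugosi, "Model selection and error estimation," *Machine Learning*, vol. 48, 2002.

[6] M. E. Mathiasen, J. Qian, and N. Zhivotovskiy, "An optimal agnostic PAC algorithm," arXiv:2608.06363, 2026.

[7] A. Maurer, "A vector-contraction inequality for Rademacher complexities," in *Algorithmic Learning Theory*, 2016. arXiv:1605.00251.

[8] D. J. Foster and A. Rakhlin, "$\ell_\infty$ vector contraction for Rademacher complexity," arXiv:1911.06468, 2019.

[9] J. Park and K. Muandet, "Towards empirical process theory for vector-valued functions: Metric entropy of smooth function classes," arXiv:2202.04415, 2022.

[10] D. Tsir Cohen and A. Kontorovich, "Learning with metric losses," in *Conference on Learning Theory*, 2022.

[11] D. Tsir Cohen, S. Hanneke, and A. Kontorovich, "Realizable Bayes-consistency for general metric losses," arXiv:2605.03823, 2026.

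[12] M. Kearns, Y. Mansour, A. Y. Ng, and D. Ron, "An experimental and theoretical comparison of model selection methods," *Machine Learning*, vol. 27, pp. 7–50, 1997.

[13] I. J. Schoenberg, "Metric spaces and positive definite functions," *Transactions of the American Mathematical Society*, vol. 44, 1938.

[14] R. Lyons, "Distance covariance in metric spaces," *The Annals of Probability*, vol. 41, 2013.

[15] M.-F. Balcan, A. Blum, and S. Vempala, "Kernels as features: On kernels, margins, and low-dimensional mappings," *Machine Learning*, vol. 65, 2006.

[16] N. Cesa-Bianchi, P. M. Long, and M. K. Warmuth, "Worst-case quadratic loss bounds for prediction using linear functions and gradient descent," *IEEE Transactions on Neural Networks*, vol. 7, 1996.

[17] P. Simon, *A Guide to NIP Theories*. Cambridge University Press, 2015.

[18] A. Daniely and S. Shalev-Shwartz, "Optimal learners for multiclass problems," in *Conference on Learning Theory*, 2014.

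[19] A. W. van der Vaart and J. A. Wellner, *Weak Convergence and Empirical Processes*. Springer, 1996.

[20] O. Bousquet, "A Bennett concentration inequality and its application to suprema of empirical processes," *Comptes Rendus Mathématique*, vol. 334, 2002.

[21] S. Boucheron, O. Bousquet, and G. Lugosi, "Theory of classification: A survey of some recent advances," *ESAIM: Probability and Statistics*, vol. 9, 2005.

[22] A. Dvoretzky, "Some results on convex bodies and Banach spaces," in *Proceedings of the International Symposium on Linear Spaces*, Jerusalem, 1961.
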